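# Binomial Mixture Model With a Trial Budget: Minimax Rates Under the U-shape Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Bickel (2021) asked how large the binomial size $m$ must be for $n$ binomial counts to be as useful as their latent success probabilities. We study this question when $m$ is an average: $T=nm$ trials may be divided among the $n$ objects in any way, in any given number of stages. For bounded mixing densities we obtain lower and upper bounds that match up to constants. Root-$n$ estimation of the mixing distribution in Kolmogorov distance takes $m\asymp n^{1/2}\log n$, however many stages are used. Suppose the density is also monotone, or U-shaped and flat on a known interval. Then it takes $m\asymp n^{1/2}$ in one stage and $m\asymp n^{1/4}\log n$ in two, and further stages do not help. Estimating such a density at the rate $n^{-1/3}$ in $L_1$ takes $m\asymp n^{2/3}$ for every number of stages. If the U shape has jumps of a known minimal size at its cutoffs, the minimax rate for the cutoffs in $r$ stages is $n^{-1}+T^{-(2^r-1)/(2^{r+1}-1)}$.

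## 1 Introduction

Binomial mixtures describe populations in which each member has its own success probability. With a common binomial size $m$, only $m$ moments of the mixing distribution are identified (Teicher, 1963). Tian et al. (2017) and Vinayak et al. (2019) studied the resulting Wasserstein rates, and Lin et al. (2026) found the rate for the mass above one threshold. Lee et al. (2025) and Lee and Kennedy (2026) treated a smooth mixing density at a point, allowing unequal but prescribed sizes.

Formally, there are $n$ objects, and
$$s_1,\dots,s_n\overset{iid}{\sim}F,\qquad\text{each trial on object $i$ is Bernoulli}(s_i),\tag{1.1}$$
with all trials independent given the $s_i$. Ye and Bickel (2021) gave each object $m$ trials and treated the observed proportions as if they were the $s_i$. For a bounded density they obtained three conditions.

- The empirical distribution function has Kolmogorov error $O(n^{-1/2})$ if $m\gtrsim n$ (their Corollary 6).
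- The Grenander estimator of a monotone density has $L_1$ error $O(n^{-1/3})$ if $m\gtrsim n^{2/3}$, and this estimator needs that many trials (their Theorem 10 and Proposition 11).
- Their method Ucut locates the cutoffs of a U-shaped density with jumps within $O(n^{-1/3})$ if $m\gtrsim n^{2/3}$ (their Theorem 15).

In their application, GeneFishing (Liu et al., 2019), a trial is a computation ordered by the analyst. It is therefore natural to fix the total number of trials and to let the analyst divide it. This leads to two questions.

**Q1** What is the smallest average size $m$ with which some allocation and some estimator recover $F$, or its density, as well as if the $s_i$ were observed? Does a shape constraint lower it?

**Q2** How accurately can the cutoffs of the U shape be located with a given budget and number of stages?

Allocation has been studied for other targets. Lee and Valiant (2021) estimate the proportions of two separated types of coins. Wang, Li and Yang (2026) find minimax rates at a single threshold under a margin condition, and Giles and Haji-Ali (2019) give an adaptive algorithm for the analogous simulation problem. The preprint *Replication Counts* (2026) treats the sizes as design variables for mixing laws that may have atoms. The closest lower bound is that of Wang et al. (2022). For Gaussian trials, they bound the Kullback–Leibler divergence of any sequential experiment by $T\,W_\infty^2/2$, where $W_\infty$ is the $\infty$-Wasserstein distance between the mixing laws. We know of no earlier minimax results under a trial budget for the Kolmogorov distance, for shape-constrained mixing densities, or for their cutoffs.

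### 1.1 Main contributions

Our results are summarized below. All densities are bounded by a known constant, and the classes are defined in Section 2. Here $T=nm$, $r$ is the number of stages, and $\gamma_r=(2^r-1)/(2^{r+1}-1)$. The last column is the order of the smallest $m$ that gives the noiseless rate.

| Target and loss | Density | Stages | Minimax risk | Minimal $m$ |
|---|---|---|---|---|
| $F$, Kolmogorov | bounded | any $r$ | $n^{-1/2}+(\log T/T)^{1/3}$ | $n^{1/2}\log n$ |
| $F$, Kolmogorov | bounded derivative | any $r$ | $n^{-1/2}+(\log T/T)^{2/5}$ | $n^{1/4}\log n$ |
| $F$, Kolmogorov | monotone or U-shaped | $r=1$ | $n^{-1/2}+T^{-1/3}$ | $n^{1/2}$ |
| $F$, Kolmogorov | monotone or U-shaped | $r\ge2$ | $n^{-1/2}+(\log T/T)^{2/5}$ | $n^{1/4}\log n$ |
| density, $L_1$ | monotone or U-shaped | any $r$ | $n^{-1/3}+T^{-1/5}$ | $n^{2/3}$ |
| cutoff, absolute error | U-shaped with jumps | any $r$ | $n^{-1}+T^{-\gamma_r}$ | $n^{1+1/(2^r-1)}$ |

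#### 1.1.1 The minimal average binomial size

In Kolmogorov distance, adaptive allocation alone does not change the rate, and the shape constraint alone saves a logarithm. Together they lower the power of $n$ in the minimal size from $1/2$ to $1/4$ (Theorems 5 and 6). Bounded variation is not enough for this gain (Proposition 7). The same thresholds decide when the unobserved empirical distribution of the $s_i$ can be recovered up to $o(n^{-1/2})$ (Theorem 9). For the density, no estimator or allocation improves on the condition $m\gtrsim n^{2/3}$ of Ye and Bickel (Theorem 8).

The lower bounds in $T$ come from one inequality (Theorem 1). Unlike the bound of Wang et al., it counts only trials on objects that lie where the two distribution functions differ.

The estimators use multilevel differences (Giles, 2008; Giles et al., 2015), randomly selected levels with inverse probability weights (Rhee and Glynn, 2015), and a local choice of resolution in the spirit of Lepski (1991). That adaptive design helps to estimate a convex function uniformly was shown for regression by Simchowitz et al. (2018). There the analyst chooses where to observe. Here the location of an object is latent, and finding it uses up the budget.

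#### 1.1.2 The cutoffs of the U shape

The guarantee $n^{-1/3}$ for Ucut uses $n^{5/3}$ trials. By Theorem 10, the budget needed for this accuracy is of order $n$ in one stage and $n^{2/3}$ with unrestricted stages. With $n^{5/3}$ trials, the best accuracy is $n^{-5/9}$ in one stage, $n^{-5/7}$ in two, and $n^{-5/6}$ without restriction. Our method narrows a window around the cutoff, as Lan et al. (2009) do in regression. Its schedule is of the kind used for batched bandits (Perchet et al., 2016).

### 1.2 Outline

Section 2 defines the designs and the classes. Section 3 develops the tools for the lower and upper bounds. Section 4 answers Q1 and Section 5 answers Q2. The longer proofs are in the Appendix.

## 2 Notation

Let $n\ge1$ and $T\ge2$ be integers and put $m=T/n$. In each stage of an *$r$-stage design*, the numbers of new trials on the objects are chosen from the outcomes of earlier stages and external randomness. Object $i$ receives $m_i\ge0$ trials in all, and $\sum_im_i\le T$ must hold surely. We write $r=\infty$ when the stages are unrestricted, with $1/(2^\infty-1)=0$ and $\gamma_\infty=1/2$. The law of the whole record under the density $f$ is $\mathbb P_f$.

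Fix known constants $M\ge2$, $0<\delta\le1/4$ and $0<\mu_-<\mu_+<1$, and let $\mu=(\mu_-+\mu_+)/2$. We use four classes of densities on $[0,1]$, identifying densities that agree almost everywhere.

- $\mathcal B$ consists of the densities with $f\le M$.
- $\mathcal S$ consists of the continuously differentiable $f\in\mathcal B$ with $|f'|\le M$.
- $\mathcal M$ consists of the nonincreasing $f\in\mathcal B$.
- $\mathcal U$ consists of the $f\in\mathcal B$ that equal some $b>0$ on $(c_-,c_+]$, are nonincreasing on $[0,c_-]$ and nondecreasing on $(c_+,1]$, and are at least $b+\delta$ on these two outer intervals. The height $b$ and the *cutoffs* $c_-\in(0,\mu_-]$ and $c_+\in[\mu_+,1)$ are unknown.

The class $\mathcal U$ is the BMU model of Ye and Bickel, with a known flat interval in place of their known flat point.

Let $d_{KS}(F,G)=\sup_x|F(x)-G(x)|$. We write $\mathcal R_r(\mathcal F)$ for the infimum of $\sup_{f\in\mathcal F}\mathbb E_f\,d_{KS}(\hat F,F)$ over $r$-stage designs and estimators. The constants $c,C>0$, and those in $\asymp$ and $\gtrsim$, depend only on $M,\delta,\mu_\pm$ unless stated otherwise. In particular they do not depend on $r$.

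We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|U|^q\le q!\,\sigma^2\tau^{q-2}$ for all integers $q\ge2$, then the mean $\bar U$ of $N$ independent copies satisfies
$$\mathbb P\Big(|\bar U-\mathbb EU|>C\big(\sigma\sqrt{y/N}+\tau y/N\big)\Big)\le2e^{-y},\qquad y>0.\tag{2.1}$$
Consequently, if $|U(x)|\le1$ and $\mathbb EU(x)^2\le\sigma^2$ for all $x$ in a finite set $S$, then
$$\mathbb E\max_{x\in S}|\bar U(x)-\mathbb EU(x)|\le C\big(\sigma\sqrt{L/N}+L/N\big),\qquad L=\log(2+|S|).\tag{2.2}$$

## 3 Information and Resolution under a Trial Budget

### 3.1 The information in a design

In this subsection all densities take values in $[1/2,3/2]$, all intervals lie in $[\eta,1-\eta]$, and constants depend only on $\eta>0$. The record is a randomization of $(s_1,\dots,s_n)$, so
$$KL(\mathbb P_f\|\mathbb P_g)\le n\,KL(f\|g)\le2n\int(f-g)^2.\tag{3.1}$$
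The next theorem bounds the same divergence in terms of the trials. Its proof is in Appendix A.

**Theorem 1 (Localized information inequality).** *Suppose the distribution functions of $f$ and $g$ agree outside an interval $I$, and let $\Delta=d_{KS}(F,G)$. For every design,*
$$KL(\mathbb P_f\|\mathbb P_g)\le C\,\mathbb E_f\sum_{i=1}^n\mathbb I(s_i\in I)\sum_{t=1}^{m_i}\min\Big\{\Delta^2,\ \Delta^2|I|\sqrt t,\ \frac1t\Big\}.$$
*Moreover, given any history in which object $i$ has had $t$ trials, the conditional $\mathbb P_f$-probability of $\{s_i\in I\}$ is at most $C|I|\sqrt{t+1}$.*

A design with few stages cannot concentrate its trials on a short interval. This gives a sharper bound for such designs.

**Corollary 2 (Information in $r$ stages).** *In the setting of Theorem 1, every $r$-stage design, $1\le r\le\infty$, satisfies*
$$KL(\mathbb P_f\|\mathbb P_g)\le C\,T\,|I|^{1/\gamma_r}.$$

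**Proof** Since $|f-g|\le1$, we have $\Delta\le|I|$, which settles $r=\infty$. For finite $r$ put $\lambda_k=2^{k-1}/(2^r-1)$ for $1\le k\le r$, and $\rho=\lambda_r\in(1/2,1]$. The minimum in Theorem 1 is at most
$$t^{-1}\min\{(|I|^2t)^{3/2},1\}\le|I|^{2\rho}t^{\rho-1}.$$
Hence the divergence is at most $C|I|^{2\rho}\sum_i\mathbb E_f[\mathbb I(s_i\in I)m_i^\rho]$.

Fix $i$. Let $t_k$ be its number of trials after stage $k$, with $t_0=0$, and let $\bar t_k=\max\{t_k,1\}$. The $\lambda_k$ sum to one and $\lambda_{k+1}=2\lambda_k$. The weighted AM–GM inequality gives
$$\bar t_r^{\,\rho}=\prod_{k=1}^r\Big(\frac{\bar t_k}{\sqrt{\bar t_{k-1}}}\Big)^{\lambda_k}\le\sum_{k=1}^r\lambda_k\frac{\bar t_k}{\sqrt{\bar t_{k-1}}}.$$
If $m_i\ge1$, the terms with $t_k=0$ total at most $1-\rho\le m_i^\rho/2$. Thus $m_i^\rho\le2\sum_k\lambda_kt_k/\sqrt{\bar t_{k-1}}$, and this also holds if $m_i=0$.

Both $t_{k-1}$ and $t_k$ are determined before stage $k$ is run. The last assertion of Theorem 1 therefore gives
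$$\mathbb E_f\big[\mathbb I(s_i\in I)\,t_k/\sqrt{\bar t_{k-1}}\big]\le C|I|\,\mathbb E_ft_k\le C|I|\,\mathbb E_fm_i.$$
Sum over $k$ and $i$, and note that $2\rho+1=1/\gamma_r$. ∎

Even a fully sequential design has to divide its trials among disjoint intervals. Let $I_1,\dots,I_K$ be disjoint. Let $\chi_j$ be supported on $I_j$, with integral zero and $\sup_x|\int_0^x\chi_j|=\Delta$. Consider densities
$$f_\theta=f_*+\sum_{j=1}^K\theta_j\chi_j,\qquad\theta\in\{0,1\}^K,\tag{3.2}$$
and write $\theta^j$ for $\theta$ with its $j$th bit changed.

**Corollary 3 (Disjoint perturbations).** *For every design and every $\theta$,*
$$\frac1K\sum_{j=1}^KKL(\mathbb P_\theta\|\mathbb P_{\theta^j})\le\frac{CT\Delta^2}{K}.\tag{3.3}$$
*There is $c_0>0$ such that, if $K\ge16$ and $T\Delta^2\le c_0K\log K$, no estimator satisfies $\mathbb P_\theta(\hat\theta=\theta)\ge1/2$ for all $\theta$.*

**Proof** Each $s_i$ lies in at most one $I_j$, so Theorem 1 gives (3.3). Suppose such an estimator exists. Applying data processing to the event $\{\hat\theta=\theta\}$ gives
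$$KL(\mathbb P_\theta\|\mathbb P_{\theta^j})\ge-\tfrac12\log\mathbb P_{\theta^j}(\hat\theta=\theta)-\log2.$$
The average of $\mathbb P_{\theta^j}(\hat\theta=\theta)$ over $(\theta,j)$ equals that of $\mathbb P_\theta(\hat\theta=\theta^j)$, which is at most $1/K$. By Jensen's inequality the average divergence is at least $\frac12\log K-\log2\ge\frac14\log K$. This contradicts (3.3) for small $c_0$. ∎

### 3.2 Readings

Our designs are built from one operation. Let $H=2^j$ with $j\ge0$. A *reading* of an object at level $j$, or resolution $H$, runs $H^2-1$ new trials. If $X$ of them succeed, it reports $R=\lfloor X/H\rfloor\in\{0,\dots,H-1\}$. Put
$$\kappa_a(s)=\mathbb P(R=a\mid s),\qquad\pi_a=\int\kappa_af,\qquad\Lambda_j(x)=\min\{1,(Hx-R)_+\}.$$
Let $f_j$ equal $H\pi_a$ on $[a/H,(a+1)/H)$. Its distribution function is $F_j(x)=\mathbb E\Lambda_j(x)$, and $F_0(x)=x$.

For $f\in\mathcal M\cup\mathcal U$, let $\nu=|df|$ be the variation measure on $(0,1)$. Its mass is at most $2M$. We use the kernel $\varphi(y)=(1+|y|)^{-3/2}$, which satisfies $\varphi(y+y')\ge\varphi(y)\varphi(y')$.

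**Lemma 4 (Properties of a reading).** *We have*
$$\int_0^1\kappa_a=\frac1H,\qquad\kappa_a(s)\le Ce^{-(Hs-a)^2},\tag{3.4}$$
$$\mathbb E\big[\,|\Lambda_j(x)-\mathbb I(s\le x)|\ \big|\ s\big]\le Ce^{-H^2(s-x)^2/2}.\tag{3.5}$$
*On $\mathcal B$, $\pi_a\le M/H$ and $d_{KS}(F_j,F)\le C/H$. On $\mathcal S$, $d_{KS}(F_j,F)\le C/H^2$. On $\mathcal M\cup\mathcal U$, $\int|f_j-f|\le C/H$ and*
$$|F_j(x)-F(x)|\le\frac CH\int\varphi(H(x-u))\,\nu(du).\tag{3.6}$$

**Proof** If $s$ is uniform, $X$ is uniform on its $H^2$ values. This is the first part of (3.4). The second part is trivial for $H=1$. For $H\ge2$, the event $R=a$ implies $X/(H^2-1)\in[a/H,(a+1)/H]$. With $y=|Hs-a|$, Hoeffding's inequality gives $\kappa_a(s)\le2e^{-\frac32(y-1)_+^2}\le2e^{3-y^2}$.

The variable in (3.5) is at most one and vanishes unless $|R-Hs|\ge H|s-x|-1$. Summing (3.4) over these values of $R$ gives (3.5).

Since $F_j=F$ for the uniform density,
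$$F_j(x)-F(x)=\int_0^1\big(f(s)-f(x)\big)\,\mathbb E[\Lambda_j(x)-\mathbb I(s\le x)\mid s]\,ds.$$
Bound $|f(s)-f(x)|$ by $M$, by $M|s-x|$, or by the $\nu$-mass of the closed interval between $s$ and $x$. The three bounds on $F_j-F$ then follow from (3.5) and Fubini's theorem. In the same way, for $a=\lfloor Hx\rfloor$,
$$|f_j(x)-f(x)|\le\int H\kappa_a(s)|f(s)-f(x)|\,ds\le C\int\varphi(H(x-u))\,\nu(du).$$
Integrating over $x$ completes the proof. ∎

## 4 Estimation of $F$ under Various Conditions

For the lower bounds, fix a closed interval $I_0\subset(\mu_+,1)$ of positive length and split it into equal intervals $I_1,\dots,I_K$. Let $h_j$ equal $-1$ on the left half of $I_j$, $+1$ on its right half, and zero elsewhere.

For the upper bounds in Kolmogorov distance, we construct for each even $J\ge2$ a design with risk at most $C2^{-J}$. We then take the largest $J$ that $n$ and $T$ allow. If there is none, the claimed bound is trivial.

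### 4.1 $F$ with a bounded or smooth density

**Theorem 5 (Kolmogorov risk without a shape constraint).** *For all $1\le r\le\infty$,*
$$\mathcal R_r(\mathcal B)\asymp\frac1{\sqrt n}+\Big(\frac{\log T}T\Big)^{1/3},\qquad\mathcal R_r(\mathcal S)\asymp\frac1{\sqrt n}+\Big(\frac{\log T}T\Big)^{2/5}.$$

**Proof** *Lower bounds.* Take $f_*=1$ in (3.2). For $\mathcal B$, let $\chi_j=h_j/2$. For $\mathcal S$, let $\chi_j(x)=|I_j|\,\chi((x-x_j)/|I_j|)$, where $x_j$ is the midpoint of $I_j$. Here $\chi\ne0$ is a fixed odd $C^1$ function supported on $[-1/2,1/2]$, nonnegative on $[0,1/2]$, with $|\chi'|\le1$. Then $\Delta\asymp K^{-\alpha}$, with $\alpha=1$ for $\mathcal B$ and $\alpha=2$ for $\mathcal S$.

Corollary 3 applies with $K=\lceil C(T/\log T)^{1/(2\alpha+1)}\rceil$ for large $C$. Distinct $F_\theta$ are at distance $\Delta$, so an error below $\Delta/2$ identifies $\theta$. The risk is therefore at least $\Delta/4$.

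For the term $n^{-1/2}$, take two members $f\ne g$ of the family with $K=16$. By (3.1), the records under $f$ and $f+cn^{-1/2}(g-f)$ have divergence at most $1/2$ for small $c$. Le Cam's two-point method gives the claim.

*Upper bounds.* Reading one object at levels $j$ and $j-1$ costs fewer than $2\cdot4^j$ trials and gives $D_j=\Lambda_j-\Lambda_{j-1}$. We have $|D_j|\le1$, and by (3.5),
$$\mathbb E[\,|D_j(x)|\mid s]\le Ce^{-4^{j-1}(s-x)^2/2},\qquad\mathbb ED_j(x)^2\le C2^{-j}.\tag{4.1}$$
Let $\bar D_j$ be the average of $D_j$ over a separate group of $N_j$ objects, and put
$$\hat F_k(x)=x+\sum_{j=1}^k\bar D_j(x),\qquad e_j=\bar D_j-\mathbb ED_j.$$
Then $\hat F_k-F_k=\sum_{j\le k}e_j$. Given $k\le J$, choose
$$w_j=2^{-j/4}+2^{-(k-j)/4},\qquad N_j=\lceil j\,4^J2^{-j}w_j^{-2}\rceil.\tag{4.2}$$
The function $e_j$ is linear between multiples of $2^{-j}$, so (2.2) gives $\mathbb E\sup|e_j|\le C2^{-J}w_j$. Since $\sum_jw_j\le C$,
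$$\mathbb E\,d_{KS}(\hat F_k,F_k)\le C2^{-J}.\tag{4.3}$$
As $N_j\le2j\,4^J2^{-j/2}$, at most $C4^J$ objects are used. As $4^jN_j\le CJ4^J2^{(k+j)/2}$, at most $CJ4^J2^k$ trials are used, all in one stage. By Lemma 4, the bias is at most $C2^{-J}$ if $k=J$ on $\mathcal B$, and if $k=J/2$ on $\mathcal S$. ∎

### 4.2 $F$ with a monotone or U-shaped density

A shape constraint allows jumps, so it does not reduce the worst-case bias of a reading. It does allow a coarse histogram to certify that $f$ varies little over most of $[0,1]$. A second stage can then reserve the fine readings for the remaining places.

**Theorem 6 (Kolmogorov risk with a shape constraint).** *For $\mathcal F=\mathcal M$ and for $\mathcal F=\mathcal U$,*
$$\mathcal R_1(\mathcal F)\asymp\frac1{\sqrt n}+\frac1{T^{1/3}},\qquad\mathcal R_r(\mathcal F)\asymp\frac1{\sqrt n}+\Big(\frac{\log T}T\Big)^{2/5}\quad(2\le r\le\infty).$$

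**Proof** The upper bounds are proved in Appendix B. For the lower bounds consider
$$f=b+\delta\,\mathbb I_{[0,\mu_-]}+\delta\zeta,\tag{4.4}$$
where $b$ is the normalizing constant and $\zeta$ is nondecreasing, zero up to some point of $I_0$, and in $[1,2]$ beyond that point. Such an $f$ belongs to $\mathcal U$ and takes values in $[1/2,3/2]$. For $\mathcal M$, omit the middle term and reflect about $1/2$. We use two families.

*The staircase.* Let $f_*$ correspond to the $\zeta$ that equals $0$ to the left of $I_0$, $1+(j-\frac12)/K$ on $I_j$, and $2$ to the right of $I_0$. With $\chi_j=\delta h_j/(2K)$, every $f_\theta$ has the form (4.4), and $\Delta\asymp K^{-2}$. Mixtures of the $f_\theta$ also have this form. The proof of Theorem 5 now gives the lower bound $n^{-1/2}+(\log T/T)^{2/5}$ for every $r$.

*The split jump.* Let $x_0$ be the midpoint of $I_0$ and let $\varepsilon\le|I_0|/2$. Take
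$$\zeta=2\,\mathbb I_{(x_0,1]}\qquad\text{or}\qquad\zeta=\mathbb I_{(x_0-\varepsilon,1]}+\mathbb I_{(x_0+\varepsilon,1]}.\tag{4.5}$$
The two distribution functions agree outside an interval of length $2\varepsilon$ and are at distance $\delta\varepsilon$. If $\varepsilon=cT^{-1/3}$ with $c$ small, Corollary 2 bounds the divergence by $1/2$ for every one-stage design. Le Cam's method gives $\mathcal R_1\gtrsim T^{-1/3}$. ∎

The gain in Theorem 6 depends on the direction of the changes in $f$. A bound on their number or total size does not give it.

**Proposition 7 (Bounded variation is not enough).** *Let $\mathcal V$ consist of the step densities with values in $[1/2,3/2]$ and at most three jumps. Then $\mathcal R_\infty(\mathcal V)\gtrsim T^{-1/3}$.*

**Proof** Apply (3.3) at $\theta=0$, with $f_*=1$, $\chi_j=h_j/2$ and $K=\lceil CT^{1/3}\rceil$. For some $j$, the records under $1$ and $1+h_j/2$ have divergence at most $1/2$. Both densities lie in $\mathcal V$, and $\Delta\asymp1/K$. ∎

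For the density itself, additional stages do not change the rate.

**Theorem 8 ($L_1$ risk).** *For $\mathcal F\in\{\mathcal M,\mathcal U\}$ and $1\le r\le\infty$, with the infimum over $r$-stage designs and estimators,*
$$\inf\sup_{f\in\mathcal F}\mathbb E_f\int_0^1|\hat f-f|\asymp n^{-1/3}+T^{-1/5}.$$

**Proof** In the staircase family, $\int|\chi_j|\asymp K^{-2}$ and $\int\chi_j^2\asymp K^{-3}$. By (3.1) and (3.3), the average divergence between neighbors is at most $C\min\{n/K^3,T/K^5\}$. Take $K=\lceil C'\min\{n^{1/3},T^{1/5}\}\rceil$ with $C'$ large. By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/2$. Assouad's lemma gives a risk of at least $cK\cdot K^{-2}$.

Conversely, read $H^3$ objects at resolution $H$, using at most $H^5$ trials, and replace $\pi_a$ in $f_j$ by the observed frequency. By Lemma 4 the risk is at most $C/H+\sum_a\sqrt{\pi_a/H^3}\le C/H$. Take the largest power of two $H\le\min\{n^{1/3},T^{1/5}\}$. ∎

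### 4.3 Recovering the latent empirical distribution

Let $F_n$ be the empirical distribution function of $s_1,\dots,s_n$. If $d_{KS}(\hat F,F_n)=o_P(n^{-1/2})$, then $\sqrt n(\hat F-F)$ has the usual Brownian bridge limit, and Kolmogorov confidence bands keep their asymptotic level. This is a strong sense in which the binomial noise can be ignored.

Define $m_n^*=n^{1/2}\log n$ for $\mathcal B$, and $m_n^*=n^{1/2}$ for $\mathcal M$ and $\mathcal U$ with $r=1$. In the remaining cases put $m_n^*=n^{1/4}\log n$.

**Theorem 9 (Threshold for recovering $F_n$).** *Fix $\mathcal F\in\{\mathcal B,\mathcal S,\mathcal M,\mathcal U\}$ and $1\le r\le\infty$, and let $m$ depend on $n$. There are $r$-stage designs and estimators with*
$$\sup_{f\in\mathcal F}\sqrt n\;\mathbb E_f\,d_{KS}(\hat F,F_n)\to0$$
*if and only if $m/m_n^*\to\infty$.*

The proof is in Appendix C.

## 5 Estimation of the Cutoffs with U-shape Constraint

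We describe the method for $c_+$. The left cutoff is handled by reflection.

### 5.1 Method

On $[\mu,1]$, the function $F(x)-(b+\delta/2)x$ has its minimum at $c_+$. Each stage minimizes an empirical version of it and then drops the objects that appear far from the minimizer.

Let $2^{-J}$ be the target accuracy, and suppose that $J$ is large and $2^r\le J/2$. Put $A=2^{\lceil J/(2^r-1)\rceil}$ and, for $0\le k\le r$,
$$z_k=A^{2^{r-k}-1},\qquad H_k=2^{J-(r-k)}/z_k.$$
The constants $B,B'\ge1$ below are chosen in Appendix D.

**Algorithm 1 (Staged cutoff search).** Form group $0$ of $2^J$ objects and, for $1\le k\le r$, group $k$ of $N_k=2^{J-(r-k)}$ objects. Initially all are active, and $W_1=[\mu,1]$. For $k=1,\dots,r$:

1. Read every active object at resolution $H_k$, and put $Z=R/H_k$.
2. If $k=1$, let $\hat b$ be the average over group $0$ of $(\Lambda_j(\mu_+)-\Lambda_j(\mu_-))/(\mu_+-\mu_-)$, where $2^j=H_1$.
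3. Let $\hat c_k$ minimize, over the multiples $x$ of $1/H_k$ in $W_k$,
$$N_k^{-1}\,\#\{\text{active objects of group $k$ with }Z<x\}-(\hat b+\delta/2)\,x.$$
If $k=r$, return $\hat c_r$.
4. Deactivate groups $0,\dots,k$ and all objects with $|Z-\hat c_k|>B'(r-k)/H_k$. Put $W_{k+1}=[\hat c_k-B/H_k,\ \hat c_k+B/H_k]\cap[\mu,1]$.
5. If more than $L_k=12MB'(r-k)2^J/H_k$ objects remain active, return $\hat c_k$.

### 5.2 Analysis

**Theorem 10 (Minimax rate for the cutoffs).** *For $1\le r\le\infty$, with the infimum over $r$-stage designs and estimators,*
$$\inf\sup_{f\in\mathcal U}\mathbb E_f|\hat c-c_+|\asymp\frac1n+T^{-\gamma_r}.$$
*The same holds for $c_-$.*

**Proof** The right cutoffs of the pair (4.5) differ by $\varepsilon$. By (3.1) and Corollary 2, the divergence is at most $C\min\{n\varepsilon,T\varepsilon^{1/\gamma_r}\}$. Since $2\le1/\gamma_r\le3$, this is at most $1/2$ for $\varepsilon=c\max\{1/n,T^{-\gamma_r}\}$, with $c$ independent of $r$. Le Cam's method gives the lower bound.

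Appendix D shows that Algorithm 1 has risk at most $C2^{-J}$ and uses at most $3\cdot2^J$ objects and $CA4^J$ trials. If $2^r>J/2$, run it with only $\lfloor\log_2J\rfloor-1$ stages, for which $A\le2^8$. In either case it uses at most $C2^{J/\gamma_r}$ trials. Take the largest $J$ that $n$ and $T$ allow. If this $J$ is below a fixed constant, the bound is trivial. ∎

The ratio $T^{-\gamma_r}/T^{-1/2}$ is bounded exactly when $2^r\gtrsim\log T$. Thus, when $n\ge\sqrt T$, the fully sequential rate takes $\log_2\log T+O(1)$ stages.

## 6 Discussion

The three conditions of Ye and Bickel respond differently to free allocation. The condition $m\gtrsim n^{2/3}$ for the density cannot be weakened. The condition $m\gtrsim n$ for the distribution function falls to $m\gtrsim n^{1/4}\log n$ under their shape constraint, and no further. The accuracy $n^{-1/3}$ for the cutoffs needs only a bounded average size, even in one stage.

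Our results concern orders of magnitude. We have not optimized the constants or tested the designs numerically. Unbounded densities, higher smoothness and cutoffs without a jump are not covered. Model (1.1) also assumes that trials can be assigned to individual objects without changing their success probabilities. GeneFishing clusters many genes in each round, so this assumption would have to be checked before the staged designs are used there.

# Appendix

## A Proof of Theorem 1

Run the trials of each stage one at a time in a fixed order, and include the external randomness in the history. Suppose the next trial is the $t$th on object $i$, which has had $a$ successes so far. Let $\beta$ be the Beta$(a+1,t-a)$ density. Its mean is $z=(a+1)/(t+1)$ and its variance is at most $1/t$.

The likelihood of the history factorizes over the objects, because the choices of the design depend only on the history. Hence the posterior density of $s_i$ is proportional to $f\beta$ under $f$, and to $g\beta$ under $g$. Both posteriors lie between $\beta/3$ and $3\beta$. Their means $p_f$ and $p_g$ are the conditional success probabilities of the next trial, and
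$$|p_f-z|\le3/\sqrt t,\qquad p_g(1-p_g)\ge z(1-z)/9.\tag{A.1}$$

Put $u(s)=1+\sqrt t\,|s-z|$. We claim that, for $s\in[\eta,1-\eta]$,
$$\beta(s)\le C\sqrt t\,e^{-t(s-z)^2},\qquad\frac1{z(1-z)}\le Cu(s)^2.\tag{A.2}$$

The first bound is trivial for $t=1$. For $t\ge2$ let $y=a/(t-1)$. Pinsker's inequality gives $\beta(s)\le\beta(y)e^{-2(t-1)(s-y)^2}$. If $y\in[\eta/2,1-\eta/2]$, Stirling's formula gives $\beta(y)\le C\sqrt t$. Otherwise $\beta(y)\le t$ and $|s-y|\ge\eta/2$, so $\beta(y)e^{-(t-1)(s-y)^2}\le C$. In both cases the bound follows, because $|y-z|\le1/(t+1)$ implies $(t-1)(s-y)^2\ge t(s-z)^2-3$.

The second bound is clear if $z\in[\eta/2,1-\eta/2]$. Otherwise $u(s)^2\ge t\eta^2/4$, while $z(1-z)\ge1/(4t)$ always holds. This proves (A.2). The description of the posterior is valid for every object after every history, so the first bound in (A.2) also proves the last assertion of the theorem.

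Now let $\psi(s)=(s-p_f)\beta(s)$, so that $\int\psi f=0$. Since $G-F$ vanishes at the ends of $I$ and outside it,
$$(p_g-p_f)\int\beta g=\int_I\psi\,(g-f)=-\int_I\psi'\,(G-F).\tag{A.3}$$
On $I$ we have $|s-p_f|\le3u/\sqrt t$ and
$$\frac{|\beta'(s)|}{\beta(s)}=\frac{|a-(t-1)s|}{s(1-s)}\le C\sqrt t\,u.$$
Hence $|\psi|\le3u\beta/\sqrt t$ and $|\psi'|\le Cu^2\beta$ there. Use both expressions in (A.3), together with $\int\beta g\ge1/2$ and (A.1), and apply the second bound of (A.2) under the integral sign. This gives
$$\frac{|p_f-p_g|}{\sqrt{p_g(1-p_g)}}\le C\min\{\Delta,t^{-1/2}\}\int_Iu^3\beta.$$
By the Cauchy–Schwarz inequality and the first bound of (A.2),
$$\Big(\int_Iu^3\beta\Big)^2\le\int_Iu^6\beta\int_I\beta\le C\min\{1,|I|\sqrt t\}\;\mathbb P_f(s_i\in I\mid\text{history}).$$
The conditional divergence of the next trial is at most $(p_f-p_g)^2/(p_g(1-p_g))$, and therefore at most
$$C\min\{\Delta^2,\ \Delta^2|I|\sqrt t,\ 1/t\}\;\mathbb P_f(s_i\in I\mid\text{history}).$$
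Both $i$ and $t$ are determined by the history. The chain rule for the divergence and the tower property complete the proof. ∎

## B Proof of the upper bounds in Theorem 6

Throughout, $f\in\mathcal M\cup\mathcal U$. We define the estimators on the grid $\mathcal G=2^{-J}\mathbb Z\cap[0,1]$, clip them to $[0,1]$, and interpolate linearly. Interpolation adds at most $M2^{-J}$ to the error.

### B.1 An estimable bound on the bias

For $H=2^j\ge2$ and the cell probabilities $\pi_a$ of level $j$, define
$$V_j(x)=\sum_{a=1}^{H-1}H|\pi_a-\pi_{a-1}|\,\varphi(Hx-a)+\sum_{y\in\{0,\mu,1\}}\varphi(H(x-y)).$$

**Lemma 11.** *For all $k\ge j$,*
$$|F_k(x)-F(x)|\le C2^{-k}V_j(x),\qquad\sum_{x\in2^{-k}\mathbb Z}V_j(x)\le C2^{k-j}.$$

**Proof** Let $P_a(u)=H\int_u^1\kappa_a$ for $0\le a<H$, with $P_{-1}=0$ and $P_H=1$. Put $\omega_a=P_a-P_{a-1}$ for $0\le a\le H$. The density $H\kappa_a$ is the average of the Beta$(i+1,H^2-i)$ densities over $aH\le i<(a+1)H$, and these increase stochastically in $i$. Thus $\omega_a\ge0$ and $\sum_a\omega_a=1$. By (3.4),
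$$\omega_a(u)\le\min\{P_a(u),\,1-P_{a-1}(u)\}\le Ce^{-|Hu-a|}.\tag{B.1}$$

Integration by parts gives $H(\pi_a-\pi_{a-1})=\int\omega_a\,df$ for $1\le a<H$. The coefficients in $V_j$ therefore sum to at most $2M+3$, which proves the second claim.

The measure $df$ has one sign on each side of $\mu$. By (B.1), the side away from $a/H$ contributes at most $Ce^{-|H\mu-a|}$ to $\int\omega_a\,d\nu$. Hence
$$\int\omega_a\,d\nu\le H|\pi_a-\pi_{a-1}|+Ce^{-|H\mu-a|},\qquad1\le a<H.$$
For $a\in\{0,H\}$ we use $\int\omega_a\,d\nu\le2M$. By (B.1), at least half of the total weight $\sum_a\omega_a(u)$ comes from indices with $|Hu-a|\le C$. Using $\varphi(y+y')\ge\varphi(y)\varphi(y')$, we obtain
$$\varphi(H(x-u))\le C\sum_a\omega_a(u)\varphi(Hx-a),\qquad\sum_ae^{-|H\mu-a|}\varphi(Hx-a)\le C\varphi(H(x-\mu)).$$
Together these bounds give $\int\varphi(H(x-u))\,\nu(du)\le CV_j(x)$. The first claim follows from (3.6), since $\varphi(2^ky)\le\varphi(Hy)$. ∎

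A *pilot* of size $N$ at level $j$ is a separate group of $N$ objects read at that level. Let $\hat V_j$ be $V_j$ with the pilot frequencies $\hat\pi_a$ in place of $\pi_a$. Then
$$|\hat V_j(x)-V_j(x)|\le C\sum_aH|\hat\pi_a-\pi_a|\,\varphi(Hx-a).\tag{B.2}$$

### B.2 Two stages

We attain risk $C2^{-J}$ with $C4^J$ objects and $CJ2^{5J/2}$ trials. Put $H=2^{J/2}$, $N=JH^3$ and $V=V_{J/2}$.

*First stage.* Compute $\hat F_{J/2}$ using (4.2) with $k=J/2$. Compute $\hat V$ from a pilot of size $N$ at level $J/2$. Read $N$ further *screening* objects at level $J/2$, and put $Z_i=R_i/H$. This uses at most $C4^J$ objects and $CJH^5$ trials.

*Second stage.* Put $v=1+H\hat V$ and, for $1\le\ell\le J/2$,
$$p_\ell(x)=2^{-\ell}\min\big\{2^{\ell/2},\ (2^{-\ell}v(x))^{1/2},\ (2^{-\ell}v(x))^{4/3}\big\}\in(0,1].$$
Draw independent $\xi_{i\ell}\sim\text{Bernoulli}(p_\ell(Z_i))$. If $\xi_{i\ell}=1$, take two new readings of screening object $i$ to obtain its difference $D_{i,J/2+\ell}$. With $\ell(x)=\min\{J/2,\lfloor\log_2v(x)\rfloor\}$, the estimator is
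$$\hat F(x)=\hat F_{J/2}(x)+\sum_{\ell=1}^{\ell(x)}\frac1N\sum_{i=1}^N\frac{\xi_{i\ell}\,D_{i,J/2+\ell}(x)}{p_\ell(Z_i)}.\tag{B.3}$$
Given the pilot, the $\ell$th average is unbiased for $F_{J/2+\ell}(x)-F_{J/2+\ell-1}(x)$.

*The pilot.* By (2.1) with $y=3J$, we have $\max_a|\hat\pi_a-\pi_a|\le CH^{-2}$ with probability at least $1-2^{-J}$. Condition on such a pilot. Then (B.2) gives $|\hat V-V|\le C/H$, so
$$HV\le Cv,\qquad v\le C+HV.$$

*The cost.* For every $x$,
$$\sum_\ell4^\ell p_\ell(x)\le v(x)\sum_\ell\min\big\{(2^\ell/v(x))^{1/2},\ (v(x)/2^\ell)^{1/3}\big\}\le Cv(x).$$
By Lemma 11, $\mathbb Ev(Z_i)\le(M/H)\sum_a(C+HV(a/H))\le C$. The second stage therefore has expected cost at most $C_1NH^2=C_1JH^5$, where we may take $C_1\ge9$. The screening objects have independent costs, each at most $3H^4$. By Chernoff's bound, the total exceeds $2C_1JH^5$ with probability at most $e^{-JH}\le2^{-J}$. The total is known before the stage is run. If it is too large, we skip the stage and return $\hat F_{J/2}$.

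*The bias.* Let $k=J/2+\ell(x)$. If $k=J$, then $|F_k(x)-F(x)|\le C2^{-J}$ by Lemma 4. Otherwise $2^{-k}\le2/(Hv(x))$, and Lemma 11 gives
$$|F_k(x)-F(x)|\le\frac{CV(x)}{Hv(x)}\le\frac C{H^2}=C2^{-J}.$$

*The stochastic error.* Fix $x\in\mathcal G$ and $\ell\le\ell(x)$, and put $j=J/2+\ell$. Then
$$p_\ell(x)=2^{-\ell}w_\ell(x)^{-2},\qquad w_\ell(x)=\max\{2^{-\ell/4},(2^\ell/v(x))^{1/4}\}\le1,$$
and $\sum_{\ell\le\ell(x)}w_\ell(x)\le C$. The form of $\hat V$ implies $v(z)\ge v(x)\varphi(H(z-x))$, and hence
$$p_\ell(z)\ge p_\ell(x)\,(1+H|z-x|)^{-2}.$$
Let $U$ be one summand of the $\ell$th average in (B.3). For integers $q\ge2$,
$$\mathbb E|U|^q\le p_\ell(x)^{1-q}\,\mathbb E\big[|D_j(x)|(1+H|Z-x|)^{2q}\big]\le C^qq!\,p_\ell(x)^{1-q}\,\mathbb E\big[|D_j(x)|\,e^{H^2(Z-x)^2/8}\big].$$
Given $s$, the variables $Z$ and $D_j$ are independent, and (3.4) gives $\mathbb E[e^{H^2(Z-x)^2/8}\mid s]\le Ce^{H^2(s-x)^2/4}$. Since $H^2\le4^{j-1}$, (4.1) bounds the last expectation in the display by $C2^{-j}$.

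Thus (2.1) applies with
$$\sigma^2=\frac{C2^{-j}}{p_\ell(x)}=\frac{Cw_\ell(x)^2}H,\qquad\tau=\frac C{p_\ell(x)}\le CHw_\ell(x).$$
Taking $y=3J$, the $\ell$th average is within $Cw_\ell(x)H^{-2}$ of its mean with probability at least $1-2e^{-3J}$. There are at most $J2^J$ pairs $(x,\ell)$. With probability at least $1-C2^{-J}$, the sum in (B.3) is therefore within $C2^{-J}$ of its mean on all of $\mathcal G$.

Combine this with the bias bound and (4.3). The exceptional events have total probability at most $C2^{-J}$ and the loss is at most one, so the risk is at most $C2^{-J}$. ∎

### B.3 One stage

We attain risk $C2^{-J}$ with $C4^J$ objects and $C8^J$ trials. Form $\bar D_1,\dots,\bar D_J$ and $\hat F_1,\dots,\hat F_J$ as in Theorem 5, but with
$$w_j=2^{-j/4}+2^{-(J-j)/4},\qquad N_j=\lceil4^J2^{-j}w_j^{-2}\rceil.$$
For each $J/2\le j<J$, also take a pilot of size $\lceil2^{j+5(J-j)/2}\rceil$ at level $j$. The pilots use at most $C2^{7J/4}$ objects in all. Level $j$ and its pilot use at most $C8^J2^{-(J-j)/2}$ trials, so the totals are as claimed.

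Let $j(x)$ be the least $j\in[J/2,J)$ with $\hat V_j(x)\le2^{j-J}$, or $J$ if there is none. The estimator is $\hat F(x)=\hat F_{j(x)}(x)$.

For a pilot of size $N\ge H$, Rosenthal's inequality bounds the $L_{16}$ norm of $\hat\pi_a-\pi_a$ by $C/\sqrt{NH}$. By (B.2), the $L_{16}$ norm of $\hat V_j(x)-V_j(x)$ is then at most $C2^{-5(J-j)/4}$. Call $x$ *bad at level $j$* if $|\hat V_j(x)-V_j(x)|>2^{j-J-1}$. Markov's inequality gives
$$\mathbb P(x\text{ is bad at level }j)\le C16^{j-J}.\tag{B.4}$$
Let $A_j=\{x\in\mathcal G:V_j(x)>2^{j-J-1}\}$ for $J/2\le j<J$, and let $A_{J/2-1}=\mathcal G$. By Lemma 11, $|A_j|\le C4^{J-j}$, and this also holds for $j=J/2-1$.

*The bias.* The set $A_j$ contains a point that is bad at level $j$ with probability at most $C4^{j-J}$. If it contains none, every $x$ with $j(x)=j$ has $V_j(x)\le2^{j-J+1}$, and so has bias at most $C2^{-J}$ by Lemma 11. The bias at level $j$ never exceeds $C2^{-j}$. Hence
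$$\mathbb E\max_{x\in\mathcal G}|F_{j(x)}(x)-F(x)|\le C2^{-J}+C\sum_{j<J}2^{-j}4^{j-J}\le C2^{-J}.$$

*The stochastic error.* For $j>J/2$, the error $e_j$ enters only on $S_j=\{x\in\mathcal G:j(x)\ge j\}$. A point of $S_j\setminus A_{j-1}$ lies in $A_{i-1}\setminus A_i$ for some $J/2\le i<j$. It is bad at level $i$, because $\hat V_i(x)>2^{i-J}$. By (B.4),
$$\mathbb E|S_j|\le C4^{J-j}+C\sum_{i<j}4^{J-i}16^{i-J}\le C4^{J-j}.$$
The set $S_j$ depends only on the pilots and is independent of $e_j$. By (2.2) and Jensen's inequality,
$$\mathbb E\max_{S_j}|e_j|\le C2^{-J}w_j\,\mathbb E\log(2+|S_j|)\le C2^{-J}w_j(J-j+1).$$
For $j\le J/2$, (2.2) gives $\mathbb E\sup|e_j|\le C2^{-J}w_j\,j$. Since $\sum_jw_j\min\{j,J-j+1\}\le C$, the proof is complete. ∎

## C Proof of Theorem 9

*Sufficiency.* Suppose $m/m_n^*\to\infty$. For large $n$ we can choose an even $J$ so that $2^J/\sqrt n\to\infty$, $2^J\le\sqrt n\log n$, and the relevant design of Theorem 5 or Appendix B uses at most $T/2$ trials. Put $j_0=\lfloor J/8\rfloor$.

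On $\mathcal G$, each of our estimators has the form $\hat F_{j_0}+Q$ before clipping, where $Q$ does not involve the groups of levels $j\le j_0$. The proofs bound the errors level by level, so they also give
$$\mathbb E\min\Big\{1,\ \max_{\mathcal G}|Q-(F-F_{j_0})|\Big\}\le C2^{-J}=o(n^{-1/2}).$$
Computing $Q$, including the pilots and screening objects, takes at most $CJ2^{2J-J/16}=o(n)$ objects.

Omit the groups of levels $j\le j_0$. Instead, in the first stage, take one extra reading at level $j_0$ of each of the $n$ objects. This costs at most $n4^{j_0}\le n^{9/8}\log n=o(T)$ trials. Let $\bar\Lambda$ be the average of the resulting $\Lambda_{j_0}$, and use $\bar\Lambda+Q$, clipped and interpolated. On $\mathcal G$,
$$\bar\Lambda+Q-F_n=\big[\bar\Lambda-F_n-(F_{j_0}-F)\big]+\big[Q-(F-F_{j_0})\big].$$
By (3.5) and (2.2), the expected maximum of the absolute value of the first bracket is at most $C(\sqrt{2^{-j_0}J/n}+J/n)=o(n^{-1/2})$. Interpolation adds at most the largest $F_n$-mass of a grid cell, whose expectation is at most $C(2^{-J}+J/n)$ by (2.2). All these bounds are uniform in $f$.

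*Necessity.* Suppose that $m/m_n^*$ is bounded along a subsequence. Enlarging the budget can only help, so assume that $T\asymp nm_n^*$ there. For $\mathcal M$ and $\mathcal U$ with $r=1$, take the pair (4.5) with $\varepsilon=cT^{-1/3}$. Otherwise take the family (3.2) used for the lower bound in Theorem 5 or 6. In each case $\Delta\asymp n^{-1/2}$, and the perturbed intervals have length $O(n^{-1/4})$. Pinsker's inequality or Corollary 3 shows that no procedure identifies every member of the family with probability above $3/4$.

For each perturbed interval, consider the mass of its right half minus the mass of its left half. Under $F$ this takes one of two known values, $2\Delta$ apart, and these values identify the member. By (2.2), replacing $F$ with $F_n$ changes them by an amount whose expected maximum is $O(\sqrt{n^{-5/4}\log n})=o(n^{-1/2})$. An estimator as in the theorem would therefore identify every member with probability tending to one, uniformly over the family. This is a contradiction. ∎

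## D Analysis of Algorithm 1

The definitions give $z_{k-1}=Az_k^2$, and hence, for $1\le k\le r$,
$$\frac{N_k}{H_k}=z_k,\qquad\frac{H_k}{H_{k-1}}=2Az_k\ge2,\qquad\frac{H_k^2}{H_{k-1}}=2AN_k.\tag{D.1}$$
Also $H_0\le1$ and $H_r=2^J$. Since $2^r\le J/2$, we have $z_1\le2^{3J/4}$ and $H_1\ge2^{J/4}/J$. Thus $H_1$ is large when $J$ is. For $k<r$ we have $z_k\ge\max\{A,2^{r-k}\}$, so
$$1/H_{k-1}=2Az_k^2/N_k\le2^{1-J}z_k^4.\tag{D.2}$$

*The cost.* The groups contain at most $3\cdot2^J$ objects. By (D.1), the first stage uses at most $3\cdot2^JH_1^2/H_0\le6A4^J$ trials. Because of step 5, stage $k+1$ uses at most $L_kH_{k+1}^2\le C(r-k)2^{-(r-k)}A4^J$ trials. The total is at most $CA4^J$.

We next bound the risk with step 5 omitted. Then $\hat c_k$ depends only on groups $0,\dots,k$, and $|\hat c_{k+1}-\hat c_k|\le B/H_k$.

*The flat height.* By Lemma 4, the bias of $\hat b$ is at most $C/H_1\le\delta/16$. Hoeffding's inequality gives $\mathbb P(|\hat b-b|>\delta/8)\le2e^{-c2^J}$. From now on suppose that $|\hat b-b|\le\delta/8$, so that $\lambda=\hat b+\delta/2$ lies in $[b+3\delta/8,\,b+5\delta/8]$.

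*One stage.* By (3.4), choose $B_0\ge2$ such that $H\int_{|Hs-a|\ge B_0}\kappa_a\le\delta/(8M)$ for all $H$ and $a$. We take $B\ge B_0$ large in terms of $B_0,M,\delta$, and then $B'$ large in terms of $B$.

Condition on groups $0,\dots,k-1$ and suppose that $c_+\in W_k$. The objects of group $k$ are independent, and one with success probability $s$ is still active with some probability $\sigma(s)$. If $s$ is within $B/H_k$ of $W_k$, then for every $l<k$,
$$|s-\hat c_l|\le\sum_{i=l}^kB/H_i\le2B/H_l.$$
For these $s$, (3.4) and the choice of $B'$ give
$$1-\sigma(s)\le\sum_{l<k}Ce^{2B-B'(r-l)}\le\frac\delta{8M}.$$

Write $H=H_k$ and $q_a=H\int\kappa_a\sigma f\le M$. An object of group $k$ is active and reports $a$ with probability $q_a/H$. Since $B_0/H_1\le\mu-\mu_-$ for large $J$, the cells with $a/H\in W_k$ satisfy
$$q_a\le b+\frac\delta8\quad\text{if }a\le Hc_+-B_0,$$
$$q_a\ge(b+\delta)\Big(1-\frac\delta{8M}\Big)^2\ge b+\frac{3\delta}4\quad\text{if }a\ge Hc_++B_0.$$
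Outside at most $2B_0+1$ cells, $q_a-\lambda$ therefore has the sign of $a-Hc_+$ and absolute value at least $\delta/8$.

The interval $W_k$ contains $c_+$ and a multiple of $1/H$, namely $1$ if $k=1$ and $\hat c_{k-1}$ otherwise. So it contains a multiple $x_*$ within $1/H$ of $c_+$. Let $x=x_*\pm u/H\in W_k$, where $u\ge B-1$ is an integer. The criterion at $x$ minus the criterion at $x_*$ has mean at least
$$\frac{u\delta/8-CB_0}H\ge\frac{u\delta}{16H},$$
by the choice of $B$. Up to a constant, this difference is $\pm N_k^{-1}$ times a binomial variable with mean at most $Muz_k$. By Bernstein's inequality it is nonpositive with probability at most $e^{-cuz_k}$. Summing over $x$, we obtain
$$\mathbb P\big(|\hat c_k-c_+|>u/H_k\big)\le Ce^{-cuz_k},\qquad u\ge B.\tag{D.3}$$

*All stages.* Say that stage $k$ *misses* if $|\hat c_k-c_+|>B/H_k$. If no earlier stage misses, then $c_+\in W_k$ and (D.3) applies. If the first miss is at $k<r$, the final error is at most $3B/H_{k-1}$; for $k=1$ this holds because $H_0\le1$. If no stage before $r$ misses, we integrate (D.3) with $z_r=1$. By (D.2),
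$$\mathbb E|\hat c_r-c_+|\le2e^{-c2^J}+C2^{-J}+C2^{-J}\sum_{k<r}z_k^4e^{-cz_k}\le C2^{-J},$$
since the $z_k$ are distinct positive integers.

*The effect of step 5.* Given groups $0,\dots,k$, the at most $2^{J+1}$ later objects remain active after stage $k$ independently, each with probability at most $3MB'(r-k)/H_k$. Their expected number is at most $L_k/2$. By Chernoff's bound it exceeds $L_k$ with probability at most $e^{-L_k/6}\le e^{-z_k/6}$. Stopping at stage $k$ changes the output by at most $2B/H_k$. By (D.2), step 5 adds at most $C2^{-J}\sum_kz_k^4e^{-z_k/6}\le C2^{-J}$ to the risk. ∎
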